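\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the two-level estimate for AMG\\
with locally constructed coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Xu, Zhang
  and Zikatanov that bounds the convergence rate of a two-level AMG
  method in terms of local Poincar\'e constants. The assumptions and
  the constant are theirs, and semidefinite operators are included.
  We also reprove their application to classical AMG for linear finite
  elements, with a scalar jump coefficient and Neumann conditions on a
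  shape regular mesh. One pointwise gradient estimate and one sum over
  paths replace the $M$-matrix relatives and the local eigenvalue
  estimates. Like the original proof, ours requires each strong
  connection to be large relative to the diagonal at both of its end
  points. The strength function printed in the original paper does not
  ensure this. For that function we show that uniform convergence can
  fail if the maximal independent set is arbitrary, and that it holds
  for standard interpolation if the set is selected in a suitable
  order.
\end{abstract}

\section{Introduction}

An Algebraic MultiGrid (AMG) method combines a relaxation scheme with a
correction from a coarse space that is computed from the matrix. Its
two-level analysis has two parts. One shows that the coarse space
approximates vectors of small energy, and one converts this
approximation property into a convergence rate.

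The conversion goes back to McCormick~\cite{McCormick},
Brandt~\cite{Brandt} and Ruge and St\"uben~\cite{RS}. It was extended
to general smoothers in~\cite{FV} and to semidefinite matrices
in~\cite{Bolten}. Exact identities for the rate are proved
in~\cite{FVZ,XZ,XuX}, and~\cite{Notay} is a concise survey. For
classical interpolation, the approximation property is established
in~\cite{Brandt,RS,Stuben} for $M$-matrices and related classes, under
conditions on the interpolation weights. A recent result for
aggregation, again for $M$-matrices, is given in~\cite{Fan}.

Xu, Zhang and Zikatanov~\cite{XZZ} (see also~\cite{XZ}) treat many AMG
methods at once by assembling the coarse space from local ones. Their
main result~\cite[Theorem~6.6]{XZZ} states that, under
Assumption~\ref{a:local} below, the error propagation operator satisfies
\begin{equation}\label{main}
  \|E\|_A^2\le 1-\frac{\mu_c}{C_{p,1}C_{p,2}c^D}.
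\end{equation}
They derive it from the semidefinite two-level identity, which they
quote from~\cite{XZ}. Recent analyses of locally constructed coarse
spaces also pass through a two-level identity~\cite{KSA} or
use~\eqref{main} itself~\cite{PFH}. The
application~\cite[Theorem~7.6]{XZZ} is the uniform convergence of
classical AMG for jump coefficient problems.

In this paper we prove~\eqref{main} from the definitions, in two
displayed chains of inequalities (Lemma~\ref{l:square} and
Theorem~\ref{t:main}). We claim no new mechanism for this part. The
first chain is the classical argument of~\cite{McCormick,RS,FV}, written
as the expansion of a square so that the kernel of $A$ needs no separate
treatment. The second is the gluing step of~\cite{XZZ}. What is saved
is the two-level identity and its proof.

The larger saving is in the application (Theorem~\ref{t:jump}). The
argument in~\cite{XZZ} compares $A$ with two successive $M$-matrices,
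introduces local operators, proves two overlap estimates, compares the
local operators with graph Laplacians, and applies a discrete
Poincar\'e inequality. It also quotes an estimate for the smoother. We
work instead with the numbers
\[
  w_{ik}=\int_\Omega\alpha\,|\nabla\phi_i|\,|\nabla\phi_k|,
\]
which dominate the matrix entries whatever their signs. Two pointwise
inequalities for these numbers (\S\ref{s:weights}) and a sum over paths
(Lemma~\ref{l:path}) replace all of those steps and give an explicit
constant. The comparison of finite element matrices with graph
Laplacians is known~\cite{BHV,XZZ}, and the sum over paths is the
congestion--dilation argument of support theory~\cite{Bern}.

The application needs a qualification. Its proof in~\cite{XZZ} uses
inequality~\eqref{strong} below at both ends of every strong connection,
and we prove the result under that inequality. The strength function
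printed in~\cite{XZZ} guarantees it at one end only. In
\S\ref{s:one} we show that, with the printed function and an arbitrary
maximal independent set, the conclusion is false. We also prove that it
is true for the printed function in two cases: for an ordered selection
of coarse points with standard interpolation, and for any selection if
the mesh is quasi-uniform and resolves a fixed polyhedral interface
finely enough. Nothing in the earlier sections depends on
\S\ref{s:one}.

\section{Model elliptic problem}\label{s:model}

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain. As
in~\cite[\S\S5, 7]{XZZ}, the model is the Neumann problem
\[
  -\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad
  \alpha\nabla u\cdot n=0\ \text{ on }\partial\Omega .
\]
The coefficient $\alpha$ is a measurable scalar function that lies
between two positive constants. These constants do not enter our
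estimates. The jump coefficient problem is the case
\begin{equation}\label{jump}
  \alpha=1\ \text{ on } G,\qquad
  \alpha=\epsilon\ \text{ on }\Omega\setminus G,\qquad 0<\epsilon\le1 .
\end{equation}

We use linear elements, with nodal basis $\{\phi_i\}$ and vertices
$\{x_i\}$, on a conforming simplicial mesh. An element $T$ has diameter
$\overline h_T$ and its inscribed ball has diameter $\underline h_T$. The
mesh is \emph{shape regular}: $\overline h_T\le\sigma\underline h_T$ for
all $T$. Each vertex then has at most $\nu$ neighbors, where $\nu$
depends only on $d$ and $\sigma$. We identify the vector $(v_i)$ with the
function $v=\sum_iv_i\phi_i$. For an edge $e=(i,k)$ we write
$\delta_ev=v_i-v_k$.

The stiffness matrix $A$ has entries
$a_{ik}=\int_\Omega\alpha\nabla\phi_i\cdot\nabla\phi_k$. Its rows sum to
zero, so
\begin{equation}\label{mi}
  0<a_{ii}\le\nu m_i,\qquad\text{where}\quad m_i:=\max_{k\ne i}(-a_{ik}).
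\end{equation}
Whenever $A$ is this matrix, $D$ denotes its diagonal.

\section{An abstract two-level estimate}

Let $V$ be a finite dimensional inner product space, identified with its
dual, and let $A$ be symmetric positive semidefinite on $V$. We write
$\|v\|_X^2=(Xv,v)$. Let $R$ be a smoother whose symmetrization
$\bar R=R+R'-R'AR$ is symmetric positive definite (SPD). Multiplying out
gives
\begin{equation}\label{smooth}
  \|y\|_A^2-\|(I-RA)y\|_A^2=(\bar RAy,Ay),\qquad y\in V.
\end{equation}
Let $D$ be an SPD operator and $c^D$ a constant such that
\begin{equation}\label{cD}
  \|z\|_{\bar R^{-1}}^2\le c^D\|z\|_D^2,\qquad z\in V.
\end{equation}

The coarse space $V_c$ is the range of a prolongation $P$. An exact
coarse correction followed by one smoothing step has the error
propagation operator
\[
  E=(I-RA)(I-\Pi_c),\qquad \Pi_c=P(P'AP)^\dagger P'A .
\]
Since $P'A$ and $P'AP$ have the same range, $P'A(I-\Pi_c)=0$. Thus
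$(I-\Pi_c)v$ is $A$-orthogonal to $V_c$, and
$\|(I-\Pi_c)v\|_A\le\|v\|_A$. We denote by $\|E\|_A$ the least $c\ge0$
such that $\|Ev\|_A\le c\|v\|_A$ for all $v$. We exclude throughout the
trivial case $V_c=V$, in which $\|E\|_A=0$.

\begin{lemma}\label{l:square}
  Suppose that, for some $C>0$,
  \begin{equation}\label{wap}
    \min_{v_c\in V_c}\|v-v_c\|_D^2\le C\|v\|_A^2\qquad\text{for all }v\in V.
  \end{equation}
  Then $\|E\|_A^2\le1-1/(c^DC)$.
\end{lemma}
\begin{proof}
  Put $t=1/(c^DC)$ and $y=(I-\Pi_c)v$. By~\eqref{wap} and~\eqref{cD}
  there is $z\in y+V_c$ with $t\|z\|_{\bar R^{-1}}^2\le\|y\|_A^2$.
  Orthogonality gives $(Ay,z)=\|y\|_A^2$. Using~\eqref{smooth} and
  expanding $\|\bar RAy-tz\|_{\bar R^{-1}}^2\ge0$, we obtain
  \[
    \|y\|_A^2-\|Ev\|_A^2=(\bar RAy,Ay)
    \ge2t(Ay,z)-t^2\|z\|_{\bar R^{-1}}^2\ge t\|y\|_A^2 .
  \]
  Any $v\notin V_c$ has $z\ne0$, hence $\|y\|_A>0$, so $t\le1$. Therefore
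  $\|Ev\|_A^2\le(1-t)\|y\|_A^2\le(1-t)\|v\|_A^2$ for all $v$.
\end{proof}

\section{Edge weights for finite element stiffness matrices}\label{s:weights}

This section is needed only for the application. For the problem of
\S\ref{s:model} we set
\[
  w_{ik}=\int_\Omega\alpha\,|\nabla\phi_i|\,|\nabla\phi_k|,
  \qquad\text{so that}\quad |a_{ik}|\le w_{ik},\quad w_{ii}=a_{ii}.
\]
For a mesh edge $e=(i,k)$ we write $w_e=w_{ik}$. Sums over $e$ count
each edge once.

\begin{lemma}\label{l:edge}
  For all $v$ we have
  $\sum_ew_e(\delta_ev)^2\le\frac12d(d+1)\sigma^2\|v\|_A^2$.
\end{lemma}
\begin{proof}
  On an element $T$ we have $|\nabla\phi_i|\le1/\underline h_T$, because
  $0\le\phi_i\le1$ on the inscribed ball. For an edge $(i,k)$ of $T$ we
  have $|v_i-v_k|\le\overline h_T|\nabla v|$. Hence
  \[
    |\nabla\phi_i|\,|\nabla\phi_k|\,(v_i-v_k)^2\le\sigma^2|\nabla v|^2
    \quad\text{on }T.
  \]
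  Sum over the $\frac12d(d+1)$ edges of $T$, multiply by $\alpha$,
  integrate, and sum over $T$.
\end{proof}

The same weights give the known bound~\eqref{cD} for Gauss--Seidel
(compare~\cite{Zik}), with a constant that depends only on $d$.

\begin{lemma}\label{l:gs}
  Let $R=L^{-1}$, where $L$ is the lower triangle of $A$ including the
  diagonal. Then $\bar R$ is SPD and~\eqref{cD} holds with $c^D=(d+1)^2$.
\end{lemma}
\begin{proof}
  We have $\bar R=R'(L+L'-A)R=R'DR$. Thus
  $\|z\|_{\bar R^{-1}}=\|L'z\|_{D^{-1}}=\max_{\|y\|_D=1}(Ly,z)$, and by
  the Cauchy--Schwarz inequality
  \[
    (Ly,z)\le\sum_{i,k}w_{ik}|z_i||y_k|
    =\int_\Omega\alpha\Big(\sum_i|z_i\nabla\phi_i|\Big)
                      \Big(\sum_k|y_k\nabla\phi_k|\Big)
    \le(d+1)\|z\|_D\|y\|_D ,
  \]
  since each sum has at most $d+1$ nonzero terms on an element.
\end{proof}

\section{Coarse spaces constructed from local spaces}

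We return to a general operator $A$ and recall the setting
of~\cite[\S6]{XZZ}. For $j=1,\dots,J$ we are given a finite dimensional
space $V_j$, a linear map $\Pi_j:V_j\to V$, a subspace
$V_j^c\subset V_j$, a symmetric positive semidefinite operator $A_j$ on
$V_j$, and an SPD operator $D_j$ on $V_j$.

\begin{assumption}\label{a:local}
  There are positive constants $C_{p,1}$ and $C_{p,2}$ such that:
  \begin{enumerate}
  \item $\|\sum_j\Pi_jv_j\|_D^2\le C_{p,2}\sum_j\|v_j\|_{D_j}^2$ for all
    $v_j\in V_j$;
  \item every $v\in V$ can be written as $v=\sum_j\Pi_jv_j$ with
    $\sum_j\|v_j\|_{A_j}^2\le C_{p,1}\|v\|_A^2$;
  \item the kernel $N(A_j)$ is contained in $V_j^c$ for every $j$.
  \end{enumerate}
\end{assumption}

Let $Q_j$ be the $D_j$-orthogonal projection onto $V_j^c$. Let
$\mu_c^{-1}$ be the largest of the local Poincar\'e constants, that is,
the least number such that
\begin{equation}\label{poincare}
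  \|v_j-Q_jv_j\|_{D_j}^2\le\mu_c^{-1}\|v_j\|_{A_j}^2
  \qquad\text{for all $j$ and all }v_j\in V_j .
\end{equation}
It is finite by item~3.

\begin{theorem}[{\cite[Theorem~6.6]{XZZ}}]\label{t:main}
  Under Assumption~\ref{a:local}, the two-level method with coarse space
  $V_c=\sum_j\Pi_jV_j^c$ satisfies
  \[
    \|E\|_A^2\le1-\frac{\mu_c}{C_{p,1}C_{p,2}c^D}.
  \]
\end{theorem}
\begin{proof}
  Decompose $v$ as in item~2 and put $v_c=\sum_j\Pi_jQ_jv_j\in V_c$. By
  item~1, \eqref{poincare} and item~2,
  \[
    \|v-v_c\|_D^2\le C_{p,2}\sum_j\|v_j-Q_jv_j\|_{D_j}^2
    \le\frac{C_{p,2}}{\mu_c}\sum_j\|v_j\|_{A_j}^2
    \le\frac{C_{p,1}C_{p,2}}{\mu_c}\|v\|_A^2 .
  \]
  Now apply Lemma~\ref{l:square}.
\end{proof}

\section{Classical AMG for jump coefficient problems}\label{s:classical}

From now on $A$ is the stiffness matrix of \S\ref{s:model}. We
verify~\eqref{wap} one row of $P=(p_{ij})$ at a time, without local
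operators.

\begin{lemma}\label{l:path}
  Let each row of $P$ sum to $1$ and have at most $q$ nonzero entries,
  and let $\ell\ge1$ and $\tau>0$. Suppose that for each column $j$ there
  is a vertex $r_j$ with the following property: if $p_{ij}\ne0$, then
  $i$ is joined to $r_j$ by a path of at most $\ell$ mesh edges, each of
  which satisfies
  \begin{equation}\label{path}
    a_{ii}\,p_{ij}^2\le\tau w_e .
  \end{equation}
  Then~\eqref{wap} holds with $C=d(d+1)\sigma^2q^2\ell^2\nu^{\ell-1}\tau$.
\end{lemma}
\begin{proof}
  Let $v_c=P(v_{r_j})_j$, so that
  $(v-v_c)_i=\sum_{j:\,p_{ij}\ne0}p_{ij}(v_i-v_{r_j})$. Choose the index
  $j$ of a term of largest modulus, and let $\gamma_i$ be the path from
  $i$ to $r_j$, which is empty if $i=r_j$. Then
  \[
    a_{ii}(v-v_c)_i^2\le q^2a_{ii}\,p_{ij}^2(v_i-v_{r_j})^2
    \le q^2\ell\tau\sum_{e\in\gamma_i}w_e(\delta_ev)^2 .
  \]
  If $e\in\gamma_i$, then $i$ is within $\ell-1$ edges of an end point of
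  $e$. So each edge lies on at most $2\ell\nu^{\ell-1}$ of the paths
  $\gamma_i$. Sum over $i$ and use Lemma~\ref{l:edge}.
\end{proof}

Classical AMG designates some of the mesh edges as \emph{strong} and
selects a maximal independent set $\mathcal C$ in the graph of strong
edges. The other vertices form the set $\mathcal F$. For
$j\in\mathcal C$, the patch $\Omega_j$ consists of $j$ and the points of
$\mathcal F$ within two strong edges of $j$. We call $P$
\emph{admissible} if
\begin{equation}\label{adm}
  p_{ij}=0\ \text{ for } i\notin\Omega_j,\qquad |p_{ij}|\le1,\qquad
  \sum_{j\in\mathcal C}p_{ij}=1 .
\end{equation}
These are the properties of the weights used in~\cite[\S7]{XZZ}. They
allow both direct and standard interpolation, and they give $q\le\nu^2$.

Of the strong edges we require that, for some $\beta\ge1$,
\begin{equation}\label{strong}
  \max(a_{ii},a_{kk})\le\beta|a_{ik}|\qquad
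  \text{for every strong edge }(i,k).
\end{equation}
The proof of~\cite[Lemma~7.5]{XZZ} starts from this inequality. (It is
written there with the diagonal of the filtered matrix, which
by~\eqref{mi} changes $\beta$ by at most a factor $\nu$.) Also
by~\eqref{mi}, it holds with $\beta=\nu/\theta$, for every coefficient
$\alpha$, when strong edges are defined by the two-sided test
\begin{equation}\label{two}
  -a_{ik}>\theta\max(m_i,m_k),\qquad 0<\theta<1 .
\end{equation}

\begin{theorem}\label{t:jump}
  Assume~\eqref{strong}. For every maximal independent set $\mathcal C$
  and every admissible $P$,
  \[
    \|E\|_A^2\le1-\frac1{4\,c^Dd(d+1)\,\sigma^2\nu^5\beta^3}.
  \]
  In particular, with the test~\eqref{two} and Gauss--Seidel smoothing,
  $\|E\|_A$ is bounded by a number less than $1$ that depends only on
  $d$, $\sigma$ and $\theta$.
\end{theorem}
\begin{proof}
  For a strong edge $(i,k)$ we have $a_{ii}\le\beta w_{ik}$ and
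  $a_{ii}^2\le\beta^2a_{ik}^2\le\beta^2a_{ii}a_{kk}$. If $(k,j)$ is also
  strong, it follows that $a_{ii}\le\beta^2a_{kk}\le\beta^3w_{kj}$. So
  Lemma~\ref{l:path} applies with $r_j=j$, $\ell=2$, $q=\nu^2$ and
  $\tau=\beta^3$. Lemmas~\ref{l:square} and~\ref{l:gs} give the two claims.
\end{proof}

The same proof covers unsmoothed aggregation. If~\eqref{strong} holds and
every vertex is within $\ell$ strong edges of a root of its aggregate,
take $q=1$ and $\tau=\beta^{2\ell-1}$.

\section{One-sided strength of connection}\label{s:one}

The strength function printed in~\cite[\S7]{XZZ} is
$a_{ik}/\max(-m_i,-m_k)$. It makes an edge strong when
\begin{equation}\label{one}
  -a_{ik}>\theta\min(m_i,m_k).
\end{equation}
An edge from a region of small coefficient to a region of large
coefficient can pass this test and violate~\eqref{strong} for any fixed
$\beta$. We first show that a further hypothesis is then unavoidable,
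whatever the interpolation weights.

\begin{proposition}\label{p:counter}
  There are a mesh of equilateral triangles and a union $G$ of its
  elements with the following property. For the coefficient~\eqref{jump}
  and all $\epsilon,\theta\in(0,1)$, the graph defined by~\eqref{one} has
  a maximal independent set $\mathcal C$ such that, with Gauss--Seidel
  smoothing, every $P$ with $|\mathcal C|$ columns gives
  $\|E\|_A^2\ge1-48\epsilon$.
\end{proposition}
\begin{proof}
  Take the integer points $(x,y)$, $0\le x,y\le M$, in a basis of two
  unit vectors at an angle of $120^\circ$. The neighbors of a point differ
  from it by $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. Label $(x,y)$ by
  $x+2y\bmod7$. An interior vertex and its six neighbors then carry all
  seven labels. The triangles of the two orientations have the label sets
  $s+\{0,1,3\}$ and $s+\{0,2,3\}$. Let $G$ be the union of the triangles
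  labeled $\{1,2,4\}$ or $\{3,5,6\}$, which we call islands. They are
  pairwise disjoint, and there are $\frac27M^2+O(M)$ of them.

  An interior vertex labeled $0$ touches no island. Its six off-diagonal
  entries are therefore equal, and its six edges satisfy~\eqref{one}.
  These vertices are independent, and we extend them to a maximal
  independent set $\mathcal C$. Only vertices within one edge of the
  boundary can be added, so $|\mathcal C|\le\frac17M^2+O(M)$, uniformly in
  $\epsilon$ and $\theta$. Fix $M$ so large that there are at least
  $|\mathcal C|+2$ islands.

  Consider the vectors $v$ that are constant on each island and satisfy
  $P'Av=0$ and $(Av)_i=0$ for all $x_i\notin G$. By counting equations,
  they form a space of dimension at least $2$. Choose a nonconstant one.
  Then $\|v\|_A>0$ and $\Pi_cv=0$. Since $\nabla v=0$ on $G$, we have
  $Av=\epsilon A_0v$, where $A_0$ is the stiffness matrix for $\alpha=1$.
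  The element matrices of $A_0$ have diagonal entries $1/\sqrt3$ and
  off-diagonal entries $-1/(2\sqrt3)$. Hence
  $\lambda_{\max}(A_0)\le12/\sqrt3$, and $a_{ii}\ge1/\sqrt3$ for
  $x_i\in G$. It follows that
  \[
    \|Av\|_{D^{-1}}^2\le\sqrt3\,\epsilon^2(A_0v,A_0v)
    \le12\,\epsilon^2(A_0v,v)=12\,\epsilon\|v\|_A^2 .
  \]
  With $L$ as in Lemma~\ref{l:gs}, we have
  $\|z\|_D^2\le2(Lz,z)\le2\|z\|_D\|z\|_{\bar R^{-1}}$ for all $z$, so
  $\bar R\le4D^{-1}$. Now~\eqref{smooth} gives
  $\|Ev\|_A^2\ge(1-48\epsilon)\|v\|_A^2$.
\end{proof}

The test~\eqref{one} can nevertheless be kept, either by fixing the order
in which $\mathcal C$ is selected, which~\cite{XZZ} leaves open, or by
resolving $G$. Put $\omega_{ik}=-a_{ik}$ on strong edges and
$\omega_{ik}=0$ otherwise, and let $s_k=\sum_l\omega_{kl}$. Note that
$s_k\ge m_k>0$. By \emph{standard interpolation} we mean the formula
of~\cite{Stuben} applied to the filtered matrix: $P$ is the identity on
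$\mathcal C$, and
\begin{equation}\label{standard}
  p_{ij}=\frac{\hat p_{ij}}{\sum_{l\in\mathcal C}\hat p_{il}},\qquad
  \hat p_{ij}=\omega_{ij}+\sum_{k\in\mathcal F}
     \frac{\omega_{ik}\,\omega_{kj}}{s_k},
  \qquad i\in\mathcal F,\ j\in\mathcal C .
\end{equation}

\begin{theorem}\label{t:one}
  Let the strong edges be given by~\eqref{one}, and let the smoother be
  Gauss--Seidel. Then $\|E\|_A^2\le1-1/K$ in each of the following cases.
  \begin{enumerate}
  \item The set $\mathcal C$ is selected greedily in order of
    nonincreasing $m_i$, and $P$ is given by~\eqref{standard}. Here $K$
    depends only on $d$, $\sigma$ and $\theta$.
  \item The coefficient is~\eqref{jump}, where $G$ is a fixed finite union
    of closed simplices. The mesh is quasi-uniform with size
    $h=\max_T\overline h_T\le h_0(G)$, and $G$ is a union of elements. The
    maximal independent set and the admissible $P$ are arbitrary. Here $K$
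    depends only on $d$, $\sigma$, $G$ and the quasi-uniformity constant.
  \end{enumerate}
\end{theorem}
\begin{proof}
  In both cases $q\le\nu^2$. By Lemmas~\ref{l:square} and~\ref{l:gs}, it
  suffices to find the paths required in Lemma~\ref{l:path}.

  \emph{Case 1.} Each $i\in\mathcal F$ has a strong neighbor
  $l\in\mathcal C$ that was visited before it, so that $m_l\ge m_i$. The
  denominator of $p_{ij}$ is thus at least
  $\omega_{il}>\theta m_i\ge\theta a_{ii}/\nu$. The numerator has at most
  $\nu$ nonzero terms, each belonging to a path of one or two edges from
  $i$ to $j$. As $s_k\ge\max(\omega_{ik},\omega_{kj})$, each term is at
  most $w_e$ for every edge $e$ of its path. Along the path of the largest
  term we get $a_{ii}p_{ij}^2\le a_{ii}p_{ij}\le(\nu^2/\theta)\,w_e$. So
  we may take $r_j=j$, $\ell=2$ and $\tau=\nu^2/\theta$.

  \emph{Case 2.} We place the root where the coefficient is largest, as
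  in the theory of quasi-monotone coefficients~\cite{DSW}. Let $r_j$ be a
  vertex of $\Omega_j$ in $G$ if there is one, and let $r_j=j$ otherwise.
  On an element $T$ containing $x_i$ we have
  $1/\overline h_T\le|\nabla\phi_i|\le1/\underline h_T$. Hence, with
  constants independent of $\epsilon$ and $h$, we have
  $w_e\gtrsim\epsilon h^{d-2}$ for all edges, and $w_e\gtrsim h^{d-2}$ for
  the edges of elements in $G$.

  Let $i\in\Omega_j$. If $x_i\notin G$, then
  $a_{ii}\lesssim\epsilon h^{d-2}$. A shortest path from $i$ to $r_j$ has
  at most four edges, and they satisfy~\eqref{path} with $\tau\lesssim1$.
  If $x_i\in G$, then $a_{ii}\lesssim h^{d-2}$, $x_{r_j}\in G$ and
  $|x_i-x_{r_j}|\le4h$. Choose $4h_0$ smaller than the distance between
  any two disjoint simplices among those defining $G$. The two points then
  lie in simplices $\Delta$ and $\Delta'$ that intersect. Hoffman's
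  theorem~\cite{Hoffman} bounds the distance to a fixed nonempty
  polyhedron by a constant times the violation of its defining
  inequalities. It gives
  $\operatorname{dist}(x_i,\Delta\cap\Delta')\lesssim
  \operatorname{dist}(x_i,\Delta')\le4h$. So a broken line in $G$ of
  length $\lesssim h$ joins $x_i$ to $x_{r_j}$. The elements of $G$ that
  meet this line are bounded in number and have connected union. Their
  edges contain a path from $i$ to $r_j$, of bounded length, that
  satisfies~\eqref{path} with $\tau\lesssim1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{McCormick} S.~F. McCormick. Multigrid methods for variational
  problems: general theory for the V-cycle. \emph{SIAM J. Numer. Anal.},
  22:634--643, 1985.

\bibitem{Brandt} A.~Brandt. Algebraic multigrid theory: the symmetric
  case. \emph{Appl. Math. Comput.}, 19:23--56, 1986.

\bibitem{RS} J.~W. Ruge and K.~St\"uben. Algebraic multigrid. In
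  \emph{Multigrid Methods}, pages 73--130. SIAM, Philadelphia, 1987.

\bibitem{FV} R.~D. Falgout and P.~S. Vassilevski. On generalizing the
  algebraic multigrid framework. \emph{SIAM J. Numer. Anal.},
  42:1669--1693, 2004.

\bibitem{Bolten} M.~Bolten, S.~Friedhoff, A.~Frommer, M.~Heming, and
  K.~Kahl. Algebraic multigrid methods for Laplacians of graphs.
  \emph{Linear Algebra Appl.}, 434:2225--2243, 2011.

\bibitem{FVZ} R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov. On
  two-grid convergence estimates. \emph{Numer. Linear Algebra Appl.},
  12:471--494, 2005.

\bibitem{XZ} J.~Xu and L.~Zikatanov. Algebraic multigrid methods.
  \emph{Acta Numer.}, 26:591--721, 2017. arXiv:1611.01917.

\bibitem{XuX} X.~Xu. Convergence analysis of two-grid methods for
  symmetric positive semidefinite systems. arXiv:2409.09442, 2024.

\bibitem{Notay} Y.~Notay. Algebraic theory of two-grid methods.
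  \emph{Numer. Math. Theory Methods Appl.}, 8:168--198, 2015.

\bibitem{Stuben} K.~St\"uben. Algebraic multigrid (AMG): an introduction
  with applications. GMD Report 70, 1999.

\bibitem{Fan} Z.~Fan, S.~Hu, S.~Huang, and X.~Xu. CF-UAMG: a coarse/fine
  splitting-based parallel unsmoothed aggregation algebraic multigrid
  method. arXiv:2611.16920, 2026.

\bibitem{XZZ} J.~Xu, H.~Zhang, and L.~Zikatanov. A unified approach to the
  design and analysis of AMG. arXiv:1705.07806, 2017.

\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas. Two-level
  convergence of algebraic multigrid with overlapping smoothers and
  spectral coarse grids. arXiv:2606.18404, 2026.

\bibitem{PFH} D.~Polverino, M.~Feder, and L.~Heltai. R3MG-C: a high-order
  algebraic-geometric multilevel preconditioner for continuous finite
  element discretizations. arXiv:2607.28235, 2026.

\bibitem{BHV} E.~G. Boman, B.~Hendrickson, and S.~Vavasis. Solving
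  elliptic finite element systems in near-linear time with support
  preconditioners. \emph{SIAM J. Numer. Anal.}, 46:3264--3284, 2008.

\bibitem{Bern} M.~Bern, J.~R. Gilbert, B.~Hendrickson, N.~Nguyen, and
  S.~Toledo. Support-graph preconditioners. \emph{SIAM J. Matrix Anal.
  Appl.}, 27:930--951, 2006.

\bibitem{Zik} L.~T. Zikatanov. Two-sided bounds on the convergence rate of
  two-level methods. \emph{Numer. Linear Algebra Appl.}, 15:439--454, 2008.

\bibitem{DSW} M.~Dryja, M.~V. Sarkis, and O.~B. Widlund. Multilevel
  Schwarz methods for elliptic problems with discontinuous coefficients in
  three dimensions. \emph{Numer. Math.}, 72:313--348, 1996.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of
  linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265,
  1952.

\end{thebibliography}

\end{document}
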